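# Cooperative Edge Inferences With Hard Energy Fairness

Claude

*Autonomous unpublished manuscript*

***Abstract*—Edge nodes that exchange inference tasks can be required to spend about as much energy as their neighbors. Online learning meets this requirement asymptotically and competes with a fixed assignment. This article asks how much work is lost when the energy gap on every link must stay within a bound at all times, compared with a clairvoyant dynamic schedule that obeys the same bound. Arrivals are adversarial, tasks may be split or rejected, and the bound is large relative to the energy of one slot. For identical nodes with negligible radio energy, the optimal competitive ratio over networks of maximum degree $\Delta$ is $(2+o(1))\ln\Delta/\ln\ln\Delta$, whatever the number of nodes. On random geometric networks of superlogarithmic degree, the constant is 1 instead of 2. If the policy may use a gap $c$ times larger, with $1\le c\le\sqrt\Delta$ and $\Delta$ large, the worst-case ratio is $1+\Theta(L/\ln(2+L))$, where $L=\ln\Delta/c$. These ratios are attained by local rules that use only energy readings and adjacency. The $O(\ln\Delta/\ln\ln\Delta)$ guarantee extends to boundedly heterogeneous, time-varying energy costs, provided that sending a task costs at most $\nu/\Delta$ times as much as executing it, for a fixed $\nu<1$. For $\nu>1$, no bounded ratio can be guaranteed.**

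***Index Terms*—Competitive analysis, cooperative inferences, energy fairness, online task assignment.**

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $\mathcal I_i$, $\mathcal I_i^-$ | Neighbors of node $i$, with and without $i$. |
| $I$, $\Delta$ | Number of nodes and bound on their degrees. |
| $w_{it}$ | Cycles requested by node $i$ in slot $t$. |
| $x_{ijt}$ | Portion of these cycles executed at $j$. |
| $V_i(t)$, $U_i(t)$ | Cumulative energy of $i$ under the policy and the benchmark. |
| $W$, $W^\star$ | Cycles served by the policy and the benchmark. |
| $B$, $cB$ | Gaps allowed to the benchmark and the policy. |
| $\eta$ | Bound on the energy of a node in one slot. |
| $H$ | Threshold at which a node stops accepting tasks. |

## I. INTRODUCTION

Small devices can run demanding inference services by executing one another's tasks. Such cooperation is sustainable only if it does not drain some batteries much faster than others. Li, Prasad, and Iosifidis [1] formalized this concern with a constraint on every link: over $T$ slots, the energies spent by its two endpoints may differ by at most $\varepsilon T$.

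### A. Background and Motivation

The learning algorithm of [1] comes with stated bounds of $O(T^{5/8})$ on regret and $O(T^{3/4})$ on constraint violation. Its benchmark is a fixed assignment that is balanced in every slot.

An operator may want more on both counts. The gap between two batteries is a physical quantity, and one may wish never to exceed the agreed value. Also, when the load moves around the network, an assignment that is balanced in every slot may have to reject almost everything (see Section IV). This leads to the following question.

*If neighbors must stay within $B$ Joules of each other at all times, what fraction of the work served by a clairvoyant schedule can be served online?*

There is reason to expect a poor answer. A node that receives no work caps the energy of its neighbors, which cap their own neighbors, and so on. In the long run, a connected network advances at the pace of its most starved node, and a larger network has more nodes that can be starved. We show that the loss is nevertheless bounded in terms of the degree alone.

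### B. Methodology and Contributions

We keep the one-hop exchange and the energy model of [1], including the option to reject tasks, and we measure performance by the computing work served. The main contributions are as follows.

1) We give a local policy that never exceeds the gap. Its competitive ratio is $O(\ln\Delta/\ln\ln\Delta)$, with no additive loss and no dependence on $I$ or $T$. This requires bounded heterogeneity, cheap transmissions, and $B$ at least of order $\eta\ln\Delta$ (Theorem 1 and Corollary 1).
2) For identical nodes, free transmissions, and large $B/\eta$, we prove that the policy is optimal, including the leading constant 2. We also determine the order of the loss when the policy may use a gap up to $\sqrt\Delta$ times larger (Theorem 2).
3) In the same setting, we determine the ratio on random geometric networks of superlogarithmic degree, the network model simulated in [1]. It is asymptotically half of the worst-case value (Theorem 3).
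4) We show that the threshold in our assumption on transmission costs cannot be raised (Proposition 1).

*Article Organization:* Section II reviews related work, and Sections III and IV define the model and the benchmark. Section V presents the policy, Section VI its optimality, and Section VII concludes. All proofs are in the Appendix.

## II. RELATED WORK

### A. Online Learning With Long-Term Constraints

Sublinear regret and violation are impossible against fixed decisions that are feasible only in aggregate [2]. Against decisions that are feasible in every slot, $O(\sqrt T)$ regret and $\tilde O(\sqrt T)$ violation are achievable [3], [4]. Intermediate benchmarks satisfy the constraints over windows [5], pace a single budget [6], or look ahead within frames [7]. Their guarantees weaken as the window or frame grows. Castiglioni et al. [8] obtain a fraction of the best fixed aggregate-feasible reward. This fraction vanishes with the Slater margin, which is $\varepsilon$ for the decision that rejects everything.

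Our benchmark is an arbitrary sequence of assignments, restricted only by the gap. Our policy has no violation, and its ratio does not deteriorate as $B/T\to0$.

### B. Online Allocation and Load Balancing

The closest result we know concerns the variable-processor cup game. Kuszmaul and Narayanan [9] show that, with $n$ cups and a speed advantage of $1+\epsilon$, greedy emptying keeps the backlog at $O(\epsilon^{-1}\log n)$. There the emptier sees the backlogs, and the bound grows with $n$. Here the analogous backlog is measured against a hidden schedule, the policy is blocked by its own hard constraints, and the bound depends only on the degree.

In online max-min allocation with adversarial arrivals, the optimal ratio equals the number of agents [10]. That benchmark need not be balanced along the way. Graphical balanced allocation [11], [12] studies the global load gap under random arrivals, without rejections.

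Several of our ingredients are classical. Serving the least loaded node is the Balance rule [13], and exponential potentials are standard in load balancing [14]. Holding back a node that is ahead of a neighbor is familiar from clock synchronization [15]. Our lower bounds adapt the nested sets of [16], the public and private items of [10], and the splitting move of [9]. The new step in the analysis charges the work missed by a blocked node to the neighbor that blocks it. To the best of our knowledge, the competitive ratio under these neighbor constraints has not been studied before.

## III. SYSTEM MODEL

### A. Network and Node Model

The network is an undirected graph $\mathcal G=(\mathcal I,\mathcal E)$ with degrees at most $\Delta$, where $\Delta\ge2$. In slot $t$, node $i$ generates tasks that require $w_{it}\ge0$ cycles in total. Executing one cycle at $j$ costs $j$ the energy $e^c_{jt}$. Offloading one cycle's worth of tasks from $i$ to $j$ costs $i$ the energy $e^x_{ijt}\ge0$. All these parameters are adversarial and are revealed after the decision of the slot.

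### B. Task Assignment and Performance Metrics

An assignment $\boldsymbol x_t\ge0$ satisfies $\sum_{j\in\mathcal I_i}x_{ijt}\le1$ for every $i$, and the remainder is rejected. Node $i$ spends

$$v_{it}(\boldsymbol x_t)=e^c_{it}\sum_{j\in\mathcal I_i}w_{jt}x_{jit}+\sum_{j\in\mathcal I_i^-}e^x_{ijt}w_{it}x_{ijt}.$$

We write $V_i(t)=\sum_{s\le t}v_{is}(\boldsymbol x_s)$ and $W=\sum_{t\le T}\sum_{i,j}w_{it}x_{ijt}$. We use three assumptions.

- **(A1)** $v_{it}(\boldsymbol x)\le\eta$ for every node, slot, and assignment.
- **(A2)** There are constants $e_i>0$ and $\kappa,h\ge1$ such that $e_i\le e^c_{it}\le\kappa e_i$, and $e_i\le he_j$ for adjacent $i,j$.
- **(A3)** $e^x_{ijt}\le(\nu/\Delta)e^c_{jt}$ for some $\nu\in[0,1)$.

Assumption (A3) is restrictive in dense networks. It holds with $\nu=0$ if only computing energy is balanced.

Divide the energy of each node $i$ by $e_i$. Then every served cycle adds between 1 and

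$$K=\kappa(1+h\nu/\Delta)$$

to the total weighted energy. The *basic model* is the case $e^c_{it}\equiv1$, $e^x_{ijt}\equiv0$, in which $K=h=1$ and $\nu=0$.

## IV. PROBLEM STATEMENT AND BENCHMARK

A sequence of assignments is *$B$-fair* if

$$|V_i(t)-V_j(t)|\le B\qquad\forall (i,j)\in\mathcal E,\ t\le T.$$

The benchmark $W^\star$ is the largest work served by a $B$-fair sequence chosen with full knowledge of the input. For $B=\varepsilon T$, every such sequence satisfies the long-term constraint of [1] with common threshold $\varepsilon$. Every fixed assignment that is $\varepsilon$-balanced in each slot is $B$-fair.

A path with nodes $1,2,3,4$ in the basic model explains this choice. Let one unit of load alternate between nodes 1 and 4. Splitting it evenly between the end node and its neighbor serves everything with gap $1/2$. In contrast, an assignment that is balanced in each slot serves at most $3\varepsilon$ per slot.

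Now place the load at node 1 in the first half of the horizon and at node 4 in the second half. The even split ends perfectly balanced, but a $B$-fair sequence serves at most $8B$ in total. Hence, a policy that is always fair cannot compete with benchmarks that are fair only at time $T$.

For $c\ge1$, we seek online $cB$-fair policies with $W^\star\le\rho W$ for all horizons and inputs. In the basic model, let $\rho(\mathcal G,c)$ be the infimum of the ratios $\rho$ that are achievable for all sufficiently large $B/\eta$. Let $\rho(\Delta,c)$ be its supremum over all graphs with degrees at most $\Delta$.

## V. GTA POLICY

### A. Assignment Algorithm

Algorithm 1, which we call gated task assignment (GTA), has one threshold $H>0$ and two alternative rules.

> **Algorithm 1** GTA, in slot $t$
>
> 1. Node $j$ is *open* if $V_j(t-1)\le V_k(t-1)+H$ for all $k\in\mathcal I_j^-$, and *closed* otherwise.
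> 2. Node $i$ forms the set $\mathcal O_{it}$ of open nodes in $\mathcal I_i$. If it is empty, $i$ rejects its tasks.
> 3. Otherwise, $i$ applies one of the following rules.
>    - **R1:** Send all tasks to a node of $\mathcal O_{it}$ with the least $V(t-1)$.
>    - **R2:** Scan $\mathcal O_{it}$ in nondecreasing order of $V(t-1)$. Keep each node that is not adjacent to one already kept, and split the tasks evenly among the kept nodes.

The analysis uses only two properties. For an integer $d\ge1$ and $\sigma\in(0,1]$, a *$(d,\sigma)$-policy* satisfies the following.

- **(P1)** Closed nodes execute nothing.
- **(P2)** For every $i$ and $j\in\mathcal O_{it}$, some node $k$ within $d$ hops of $j$ has $V_k(t-1)\le V_j(t-1)$ and $x_{ikt}\ge\sigma$.

R1 is a $(2,1)$-policy on every graph. R2 is a $(1,1/5)$-policy on planar point sets with a common communication range. Indeed, every scanned node is kept or is adjacent to a kept node with no more energy. Moreover, at most five nodes are kept, since among any six nodes in range of $i$, two are in range of each other.

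### B. Performance Analysis and Implementation Aspects

A closed node may still transmit, so fairness needs an argument.

**Lemma 1.** *Under (A1) and (A3), every policy that satisfies (P1) is $\frac{1+\nu}{1-\nu}(H+\eta)$-fair.*

**Theorem 1.** *Assume (A1)–(A3) and consider a $(d,\sigma)$-policy. Let $\mu\in(0,1/4]$ and $\Lambda=\ln(h\Delta/\mu)$, and let $z>0$ solve*

$$ze^z=\frac{(1-2\mu)\,\sigma d\Lambda B}{KH}. \tag{1}$$

*If $\eta(\Lambda+z)\le\mu H$, then for every horizon and input,*

$$W^\star\le\frac{KB}{H}\left(1+\frac{d(\Lambda+2\mu)}{z}\right)W. \tag{2}$$

**Corollary 1.** *Fix $c,\kappa,h,\nu,d,\sigma$ as above and set $H=\frac{1-\nu}{1+\nu}cB-\eta$. There is a constant $C$ such that, whenever $B\ge C\eta\ln\Delta$, every $(d,\sigma)$-policy is $cB$-fair. As $\Delta\to\infty$, it satisfies*

$$W^\star\le(1+o(1))\,\frac{d\kappa(1+\nu)}{c(1-\nu)}\,\frac{\ln\Delta}{\ln\ln\Delta}\,W.$$

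The explicit bound is moderate at practical degrees. Take R1 in the basic model with $\Delta=100$ and $\eta/B\to0$. The factor in (2) is below 9 for $c=1$ (with $\mu=0.1$) and below 1.21 for $c=100$ (with $\mu=0.01$).

GTA needs no controller and no estimate of the loads. Each node announces its energy and its open or closed status, and R2 also uses the adjacencies among neighbors. R1 never splits tasks, so it requires no rounding.

The share $\sigma$ does not affect the leading term of Corollary 1. One may therefore route any fixed share of the tasks by R1 and leave the rest to a learner such as that of [1], discarding its assignments to closed nodes. The work guarantee persists, although we claim no regret bound for the learner. Finally, if each served cycle has utility between $u_{\min}>0$ and $u_{\max}$, then (2) holds for utility with an extra factor $u_{\max}/u_{\min}$.

## VI. PERFORMANCE LIMITS

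The lower bounds in Theorems 2 and 3 use horizons that are long relative to $B$. They also hold for policies that randomize, see the current slot before deciding, or are granted an additive loss independent of $T$.

### A. General Networks

**Theorem 2.** *Consider the basic model with $c\ge1$, and let $L=\ln\Delta/c$.*

*(a) As $L\to\infty$, $\rho(\Delta,c)=(2+o(1))L/\ln L$.*

*(b) For all $\Delta$ and $c$, $\rho(\Delta,c)\le1+O(\ln(c\Delta)/c)$.*

*(c) For $\Delta\ge10^4$ and $c\le\sqrt\Delta$, $\rho(\Delta,c)=1+\Theta(L/\ln(2+L))$.*

*All upper bounds are attained by R1.*

Thus, a gap of order $B\ln\Delta$ is necessary and sufficient for a constant ratio, and the ratio tends to 1 once $c/\ln\Delta\to\infty$.

### B. Random Geometric Networks

Place $I$ nodes independently and uniformly in the unit square, and link those within distance $\xi\le1/2$. The degrees are of order $\lambda=I\xi^2$. The simulations of [1] correspond to $\xi=1/2$.

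**Theorem 3.** *Consider the basic model, fix $c\ge1$, and let $I\to\infty$ with $\lambda/\ln I\to\infty$. With probability tending to one,*

$$\rho(\mathcal G,c)=(1+o(1))\,\frac{\ln\lambda}{c\ln\ln\lambda},$$

*and R2 attains this ratio.*

### C. Transmission Energy

**Proposition 1.** *Allow $\nu>1$ in (A3), and consider a star with $\Delta$ leaves and $e^c_{it}\equiv1$. For every $B$ and $c$, no $cB$-fair policy that decides before seeing the transmission costs has a ratio bounded independently of $T$.*

## VII. CONCLUSION

With bounded heterogeneity and cheap transmissions, neighbor energy fairness can be enforced at all times by a local rule. The work lost against a clairvoyant schedule is bounded in terms of the degree, regardless of the network size. In the basic model, the rule is asymptotically optimal on worst-case graphs and on dense random geometric graphs.

We have not determined the loss for $c>\sqrt\Delta$, the best dependence on $\kappa$ and $\nu$, or the boundary case $\nu=1$. Optimizing the delay and energy terms of the utility in [1] under hard fairness also remains open.

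## APPENDIX

### A. Proof of Lemma 1

Put $g=H+\eta$. If $j$ is open in slot $s$, then (A1) and the monotonicity of the energies give

$$V_j(s)\le V_k(s)+g\qquad\forall k\in\mathcal I_j^-. \tag{3}$$

Fix $i$ and $t\ge1$. Let $s\le t$ be the last slot in which $i$ is open, which exists because all nodes are open in slot 1. Put $\delta=V_i(t)-V_i(s)$.

In slots $s+1,\dots,t$, node $i$ spends energy only on transmissions. Hence $\delta\le(\nu/\Delta)\sum_{k\in\mathcal I_i^-}y_k$, where $y_k$ is the energy that $k$ spends executing tasks of $i$ in these slots.

Suppose $y_k>0$, and let $s'\le t$ be the last slot in which $k$ executes such tasks. Node $k$ is open in slot $s'$, so (3) gives $V_k(s')\le V_i(t)+g$. Applied to $i$ in slot $s$, (3) gives $V_k(s)\ge V_i(s)-g$. Therefore $y_k\le\delta+2g$.

It follows that $\delta\le\nu(\delta+2g)$, that is, $\delta\le2\nu g/(1-\nu)$. For every neighbor $k$,

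$$V_i(t)-V_k(t)\le\delta+V_i(s)-V_k(s)\le\delta+g\le\frac{1+\nu}{1-\nu}\,g.\qquad\blacksquare$$

### B. Proofs of Theorem 1 and Corollary 1

Let $U_j(t)$ be the energies of an optimal $B$-fair sequence. Set

$$a=\frac{z}{dB},\qquad b=\frac{\Lambda+aB}{H},\qquad P_{jt}=e^{aU_j(t)},\qquad Q_{jt}=e^{-bV_j(t)}.$$

Then $b\eta\le\mu$ and $e^{aB-bH}=\mu/(h\Delta)$. Summation by parts gives, for any nodes $j,k$,

$$S_{jk}:=1+\sum_{t=1}^T(P_{jt}-P_{j,t-1})Q_{k,t-1}=P_{jT}Q_{kT}+\sum_{t=1}^TP_{jt}(Q_{k,t-1}-Q_{kt}). \tag{4}$$

Define the nonnegative rises and falls

$$r_{jt}=(P_{jt}-P_{j,t-1})Q_{j,t-1},\qquad f_{jt}=P_{jt}(Q_{j,t-1}-Q_{jt}).$$

Put $R=\sum_{j,t}r_{jt}/e_j$ and $F=\sum_{j,t}f_{jt}/e_j$. Also put $\bar U=\sum_jU_j(T)/e_j$ and $\bar V=\sum_jV_j(T)/e_j$. Identity (4) with $k=j$ and the inequality $e^y-1\ge y$ yield

$$R-F=\sum_j\frac{P_{jT}Q_{jT}-1}{e_j}\ge a\bar U-b\bar V. \tag{5}$$

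Split $R=R^{\rm op}+R^{\rm cl}$ according to whether $j$ is open or closed in slot $t$.

*1) Open nodes:* Let $m_{jt}=P_{jt}Q_{j,t-1}$. Since $ye^{-y}\le1-e^{-y}\le y$ for $y\ge0$, we have

$$r_{jt}\le a\,m_{jt}\big(U_j(t)-U_j(t-1)\big),\qquad f_{jt}\ge be^{-\mu}m_{jt}\big(V_j(t)-V_j(t-1)\big).$$

Let $M_{it}=\max_{j\in\mathcal O_{it}}m_{jt}$, with $M_{it}=0$ if the set is empty. The benchmark spends weighted energy at most $Kw_{it}$ on the tasks of $i$ in slot $t$, and all of it at nodes of $\mathcal I_i$. Hence

$$R^{\rm op}\le aK\sum_{i,t}w_{it}M_{it}.$$

Apply (P2) to a node $j$ that attains $M_{it}$. The resulting node $k$ has $Q_{k,t-1}\ge Q_{j,t-1}$. It also has $U_k(t)\ge U_j(t)-dB$, because the benchmark is $B$-fair. Thus $m_{kt}\ge e^{-z}M_{it}$. This node spends weighted energy at least $\sigma w_{it}$ executing tasks of $i$, so

$$F\ge b\sigma e^{-\mu-z}\sum_{i,t}w_{it}M_{it}.$$

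Using $a/b\le zH/(dB\Lambda)$ and (1), we obtain

$$R^{\rm op}\le(1-2\mu)e^{\mu}F\le(1-\mu)F. \tag{6}$$

*2) Closed nodes:* If $j$ is closed in slot $t$, then $Q_{j,t-1}\le e^{-bH}Q_{k,t-1}$ for some neighbor $k$. Therefore

$$\sum_{t:\ j\text{ closed}}r_{jt}\le e^{-bH}\sum_{k\in\mathcal I_j^-}S_{jk}.$$

For adjacent nodes, $P_{jt}\le e^{aB}P_{kt}$ for all $t$. On the right side of (4), every $P_{jt}$ has a nonnegative coefficient, and so $S_{jk}\le e^{aB}S_{kk}$. Consequently,

$$\sum_{t:\ j\text{ closed}}r_{jt}\le\frac{\mu}{h\Delta}\sum_{k\in\mathcal I_j^-}\Big(1+\sum_tr_{kt}\Big).$$

Divide by $e_j$ and sum over the set $\mathcal C$ of nodes that are ever closed. We have $1/e_j\le h/e_k$ for adjacent nodes, and $V_j(T)>H$ for $j\in\mathcal C$. Hence

$$R^{\rm cl}\le\mu\sum_{j\in\mathcal C}\frac1{e_j}+\mu R\le\frac{\mu\bar V}{H}+\mu R. \tag{7}$$

*3) Conclusion:* Adding (6) and (7) gives $(1-\mu)(R-F)\le\mu\bar V/H$, so $R-F\le2\mu\bar V/H$. By (5),

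$$\bar U\le\frac{bH+2\mu}{aH}\,\bar V=\frac BH\left(1+\frac{d(\Lambda+2\mu)}z\right)\bar V.$$

Since $W^\star\le\bar U$ and $\bar V\le KW$, this proves (2). $\blacksquare$

For Corollary 1, fairness follows from Lemma 1. Take $\mu=1/4$. For a large enough $C$, the ratio $H/B$ lies between two positive constants and $z=O(\Lambda)$, so the condition of Theorem 1 holds. As $\Delta\to\infty$, we have $K\to\kappa$, $H/B\to c(1-\nu)/(1+\nu)$, $\Lambda\sim\ln\Delta$, and $z\sim\ln\ln\Delta$. Substituting in (2) gives the claim. $\blacksquare$

### C. Conventions for the Lower Bounds

We work in the basic model and normalize $B=1$. Energies and work are linear in the decisions. A randomized policy that is almost surely $c$-fair can therefore be replaced by its mean, which is deterministic and $c$-fair. We thus consider deterministic policies.

The input consists of *phases* of a common length. Each phase spreads prescribed amounts of work evenly over enough slots to satisfy (A1). The benchmark uses one assignment throughout a phase, so its fairness needs checking only at the ends of phases. We use two facts.

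- **(F1)** Let the network be connected. Suppose that, for arbitrarily large $A$, the benchmark raises every node to at least $A$, while $\mathbb E[\min_jV_j]\le\gamma A+O(1)$. Then $\rho(\mathcal G,c)\ge1/\gamma$, because $W^\star\ge IA$ and $W\le I(\min_jV_j+cI)$.
- **(F2)** Let the nodes of $\mathcal S$ be within $D$ hops of one another. If a random target in $\mathcal S$ gains at most $y$ in expectation during some period, then $\mathbb E[\max_{j\in\mathcal S}V_j]$ grows by at most $y+cD$. Indeed, the target starts no higher than the old maximum and ends within $cD$ of the new one.

### D. Proof of Theorem 2

*1) Upper bounds:* Use R1 with $H=cB-\eta$ and $\mu=1/(4c)$, and put $L'=2\Lambda/c=2\ln(4c\Delta)/c$. As $\eta/B\to0$, the condition of Theorem 1 holds, and (2) gives

$$\rho(\Delta,c)\le\frac1c+\Big(1+\frac{2\mu}\Lambda\Big)\frac{L'}z,\qquad ze^z=(1-2\mu)L'.$$

If $L\to\infty$, then $\Lambda\to\infty$, $L'\sim2L$, and $z\sim\ln L$. This is the upper bound in (a).

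In general, $\Lambda\ge1$ and $e^z\le1+ze^z\le1+L'$. The right side is therefore at most

$$\frac1c+\frac{1+2\mu}{1-2\mu}(1+L')\le1+\frac3c+3L',$$

which proves (b).

*2) A common construction:* Take a set of *workers*, which generate no tasks, and a family of sets of workers that includes all singletons. Each set has a *feeder* node adjacent to its members. Feeders, and any further nodes introduced below, are called *auxiliary*, and each has a private leaf. Workers are adjacent only to auxiliary nodes. Tasks generated at leaves cannot reach the workers.

An opening phase places 2 units at every leaf, and the benchmark raises all leaves and auxiliary nodes to 1. Each subsequent *round* starts with the benchmark holding the workers at some level $u$ and all other nodes at $u+1$.

In the first two phases of the round, tasks arrive at feeders, and the benchmark gives exactly 2 units to each worker. The third phase places 4 units at every leaf, and the benchmark raises all other nodes to $u+3$. This schedule is 1-fair and raises every node by 2 per round.

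*3) Lower bound in (a):* Put

$$q=\lceil L\rceil,\quad n=\lceil\ln\Delta\rceil,\quad m=\lfloor\Delta/2\rfloor-1,\quad D=\lceil n\ln q/\ln m\rceil.$$

The workers are the points of $\{1,\dots,q\}^n$. The family consists of the singletons and the axis-parallel lines.

Add as auxiliary nodes the de Bruijn graph on words of length $D$ over $m$ letters. In this graph, two distinct words are adjacent if one arises from the other by deleting the first letter and appending a letter. It has $m^D\ge q^n$ nodes, degrees at most $2m$, and diameter at most $D$. Link each worker to a distinct word. For large $L$, all degrees are at most $\Delta$, and any two workers are within $D+2$ hops.

The input consists of independent epochs of $n$ rounds. In each epoch, draw a uniform target worker $\zeta$. Let $\mathcal S_k$ be the set of workers that agree with $\zeta$ in the first $k$ coordinates. Round $k$ begins as follows.

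- Phase 1 places 2 units at the feeder of each line in direction $k$ that is contained in $\mathcal S_{k-1}$. The benchmark gives them to the unique member of the line in $\mathcal S_k$.
- Phase 2 places 2 units at the singleton feeder of each worker outside $\mathcal S_k$, and the benchmark gives them to that worker.

Under the policy, $\zeta$ can receive work only in phase 1, which carries $2|\mathcal S_{k-1}|/q$ units. Given the input up to the end of that phase, $\zeta$ is uniform on $\mathcal S_{k-1}$. Its expected gain is thus at most $2/q$ per round. The benchmark rises by $2n$ per epoch, so (F1) and (F2) give

$$\frac1{\rho(\Delta,c)}\le\frac1q+\frac{c(D+2)}{2n}\le\frac1L+\frac{c\ln q}{2\ln m}+\frac3{2L}=(1+o(1))\frac{\ln L}{2L}.$$

*4) Lower bound for bounded $L$:* Let $\Delta\ge10^4$ and $c\le\sqrt\Delta$. Take $\Delta$ workers, with feeders for all singletons and all pairs. All degrees are at most $\Delta$. Any two workers are two hops apart, so their energies under the policy lie in an interval of length $2c$.

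At the start of each round, cover this interval by at most $5c$ intervals of length $1/2$. Pair up workers within each of them, leaving at most $5c$ workers unpaired.

Phase 1 places 2 units at the feeder of each chosen pair. Name its members $j,j'$ so that the policy gives them $y\ge y'$ units, where $y+y'\le2$. Phase 2 places 2 units at the singleton feeder of each such $j$ and of each unpaired worker. The benchmark gives the phase-1 units to $j'$ and the phase-2 units to their designated workers. Since the policy is deterministic, this input can be fixed in advance.

After $N$ rounds, define the lag of worker $j$ as $\ell_j=2N-V_j$. Let $\Psi=\sum_je^{\theta\ell_j}$, summed over the workers, with $\theta=\min\{1,L/8\}$.

In one round, unpaired lags do not decrease. For a pair, put $s=2-y'\ge1$. Then $\ell_{j'}$ increases by $s$, and $\ell_j$ decreases by at most $y\le s$. Let $\delta=(\ell_{j'}-\ell_j)/2\in[-1/4,1/4]$, evaluated before the round. The contribution of the pair to $\Psi$ is multiplied by at least

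$$\frac{\cosh(\theta(s+\delta))}{\cosh(\theta\delta)}\ge\frac{\cosh(3\theta/4)}{\cosh(\theta/4)}=2\cosh(\theta/2)-1\ge1+\frac{\theta^2}4.$$

The unpaired workers hold a fraction of $\Psi$ that is at most

$$5ce^{2c\theta}/\Delta\le5\Delta^{-1/4}\le1/2.$$

Hence each round multiplies $\Psi$ by at least $1+\theta^2/8\ge e^{\theta^2/9}$. Initially $\Psi=\Delta$, so after $N$ rounds some worker has lag at least $N\theta/9$. By (F1),

$$\rho(\Delta,c)\ge\frac1{1-\theta/18}\ge1+\frac{\min\{1,L/8\}}{18}. \tag{8}$$

Part (c) follows from (a) when $L$ exceeds a sufficiently large constant, and from (b) and (8) otherwise. $\blacksquare$

### E. Proof of Theorem 3

By Chernoff and union bounds, with probability tending to one all degrees are at most $4\lambda$. With probability tending to one, every square of a grid with spacing between $\xi/4$ and $\xi/3$ is also occupied, so the network is connected. The upper bound follows from Corollary 1 with $d=1$ and $\sigma=1/5$.

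*1) Cells:* Rescale so that the range is 1. The area becomes a square of side at least 2, centered at the origin, with $\lambda$ nodes per unit area on average. Put $q=\lceil\sqrt{\ln\lambda}\,\rceil$. Let $n$ be the largest integer with $q^{2n}\le\lambda/\ln^2\lambda$, so that $n\sim\ln\lambda/\ln\ln\lambda$.

The level-0 cell $C_0$ is the centered square of side $1/100$. Each cell of level $k<n$ is divided into $q^2$ equal cells of level $k+1$. The side at level $k$ is $\ell_k=q^{-k}/100$.

To a cell with center $o$ and side $\ell$ we associate five disks. Its *halo* has center $o$ and radius $16\ell$. Its four *outer disks* have radius $\ell$ and centers $o+(1+2\ell)u$, where $u=(\pm1,\pm1)/\sqrt2$.

All these regions lie in the area. There are $O(\lambda)$ of them, and each has an expected number of nodes at least $10^{-4}\ln^2\lambda$. With probability tending to one, every cell and disk therefore contains between half and twice its expected number of nodes. Fix such a network.

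*2) Avoiding a cell:* We claim that for every node $j$ outside the halo of a cell $C$, there is $i\in\mathcal I_j$ such that no node of $\mathcal I_i$ lies in $C$.

Let $s=\|j-o\|>16\ell$. If $s>1+\ell$, take $i=j$. Otherwise, choose $u$ at an angle of at most $\pi/4$ from $j-o$. The squared distance from $j$ to the center of the corresponding outer disk is at most

$$(1+2\ell)^2+s^2-\sqrt2\,s\le(1+2\ell)^2-0.4s\le(1-\ell)^2,$$

where we used $16\ell<s\le1.01$ and $\ell\le0.01$. Any node $i$ of this disk is thus in range of $j$. It is at distance at least $1+\ell$ from $o$, and hence out of range of $C$. This proves the claim.

*3) The input:* We again use independent epochs of $n$ rounds, now with two phases per round. Draw $\zeta$ uniformly among the nodes of $C_0$, and let $C_k$ be the level-$k$ cell that contains it. At the start of round $k$, the benchmark holds all nodes at the same level.

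- Phase 1 places $512\pi\lambda\ell_k^2$ units at a node of $C_{k-1}$ that depends only on $C_{k-1}$. This node reaches the entire halo of $C_k$. The benchmark gives one unit to each node in that halo and rejects the rest.
- Phase 2 places, for each node $j$ outside that halo, one unit at the node $i$ given by the claim for $C_k$. The benchmark executes it at $j$.

This schedule is 1-fair and raises every node by $n$ per epoch.

Under the policy, $\zeta$ can receive work only in phase 1. Given the input up to the end of that phase, it is uniform among at least $\lambda\ell_{k-1}^2/2$ nodes. Its expected gain per epoch is therefore at most $1024\pi n/q^2=o(1)$. The nodes of $C_0$ are pairwise adjacent, so (F1) and (F2) give $\rho(\mathcal G,c)\ge n/(c+o(1))$. $\blacksquare$

### F. Proof of Proposition 1

Only the hub generates tasks, at a constant rate $w>0$ that is small enough for (A1). Choose $p\in(0,1)$ with $(1-p)\nu>1$. Independently in each slot, all transmission costs are 0 with probability $p$ and $\nu/\Delta$ otherwise.

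The benchmark splits the tasks evenly among all nodes in the free slots and rejects them otherwise. Its gap is zero, so $\mathbb E[W^\star]\ge pwT$.

Let the policy offload $Y$ cycles and execute $Z$ cycles at the hub. It decides before seeing the costs, so the expected energy of the hub is $\mathbb E[Z]+(1-p)\nu\,\mathbb E[Y]/\Delta$. The average energy of the leaves is $Y/\Delta$. Fairness implies

$$\mathbb E[Z]+\frac{(1-p)\nu-1}{\Delta}\,\mathbb E[Y]\le cB.$$

Hence $\mathbb E[W]=\mathbb E[Y+Z]$ is bounded independently of $T$. $\blacksquare$
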